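# Direction selectivity from axonal delay in a continuum Linsker network

Claude

*Autonomous unpublished manuscript*

**Keywords:** Linsker network, Hebbian plasticity, axonal delay, direction selectivity, phase retrieval

## Abstract

When all spikes take the same time to pass between the layers of Linsker's network, every cell responds with equal amplitude to a grating and to the same grating moving backwards. Davey, Grayden and Burkitt made the travel time proportional to axon length and studied the resulting loss of high temporal frequencies. Their delay is the same in every direction. We ask which cells it nevertheless makes direction selective. For the linear network in the continuum limit, with layers a positive distance apart, the answer is every cell whose weights are neither even nor odd about its own position. This follows from a stronger result: response amplitudes, without phases, determine any bounded weight profile up to one overall sign. For piecewise smooth weights, both statements extend to every smooth, even delay profile with a bounded, positive definite Hessian. We then show that a global optimum of the delayed Hebbian rule is circularly symmetric, or an exactly balanced straight edge, or direction selective. For every ratio of connection radii, only the last case occurs when radial delay is small, homeostasis is strong, the weight bounds are nearly symmetric, and the target mean weight is small but non-zero.

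## 1 Introduction

Linsker (1986) showed that Hebbian learning in a layered, linear network driven only by noise can produce spatial opponent and oriented cells. MacKay and Miller (1990) traced these outcomes to the eigenfunctions of the learning equation, and found that two-lobed receptive fields prevail when excitation and inhibition are nearly balanced. None of these cells prefers a direction of motion, because all of its inputs have the same timing.

A spatial offset combined with a time lag has long been known to produce a preferred direction (Rall, 1964; Dawis et al., 1984; Adelson and Bergen, 1985). Developmental models supply the lag in several ways. The closest to our work is that of Wimbauer et al. (1994), who added delays to a Linsker-type network, derived the emergence of spatial and temporal differentiators, and combined these to obtain motion sensitivity. Wimbauer et al. (1997) used separate lagged and non-lagged inputs. Senn and Buchs (2003) used spike-timing-dependent plasticity of depressing synapses.

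Davey et al. (2018) considered a lag that needs no extra machinery: the time taken to travel along a straight axon from one layer to the next. They described it as a low-pass filter, derived its effect on the learning equation, and calculated the on-centre size of receptive fields that they took to be circularly symmetric. They named moving images as a motivation, but did not calculate responses to them. This leaves two questions. Which cells does such a delay make direction selective, and does the learning rule favour any of them?

Cells with even or odd weights are easily seen to have no preferred direction. The converse is a phase retrieval problem, since it asks what the modulus of a Fourier integral reveals about the integrand. In the related problem for the free Schrödinger equation, the modulus at all times determines the solution up to a constant phase in one dimension (Jaming, 2014), but not in two or more (Pineau et al., 2026). A lamina is two-dimensional, and learned weights are discontinuous.

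In this paper we show that, in the continuum limit, uniqueness holds because synaptic weights are real. It follows that the even and odd cells are the only ones without a preferred direction. For the straight-axon delay no regularity of the weights is needed, so the result applies to the optima of the learning rule, whose exact shapes are unknown. We then give parameter ranges, near balance and with small radial delay, in which every global optimum is direction selective.

## 2 Methods

### 2.1 Network geometry

We use the network of Davey et al. (2018), with parallel layers $A$, $B$ and $C$. Throughout we take the continuum limit, in which a sum over synapses becomes an integral against the connection density. Connections from $A$ to $B$ have unit weight and a Gaussian density of radius $\sigma^{AB}$. Those from $B$ to $C$ have radius $\sigma^{BC}$ and are plastic.

Let $\tau_r$ be the time a spike takes to travel the distance $\sigma^{BC}$, and $\tau_l$ the time it takes to cross the gap between $B$ and $C$. We measure lengths in units of $\sigma^{BC}$ and time in units of $\tau_r$. For a layer $C$ cell above the origin, the density and delay of the connections from $x\in\mathbb R^2$ are

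$$\rho(x)=\frac1\pi e^{-|x|^2},\qquad \Delta(x)=\sqrt{\ell^2+|x|^2},\qquad \ell=\frac{\tau_l}{\tau_r}\in(0,\infty).\tag{1}$$

A *receptive field* is a bounded, measurable, real weight function $w(x)$. Functions that agree almost everywhere are identified. We write $W=w\rho$ and $\bar w=\int W\,dx$. A field is *even* if $w(-x)=w(x)$ and *odd* if $w(-x)=-w(x)$.

### 2.2 Neuron model

Each neuron sums its delayed inputs and filters them with an exponential post-synaptic potential (PSP), $\epsilon$, of time constant $\tau_\epsilon$. Up to a background rate and a constant factor,

$$f^C(t)=\int W(x)\,(f^B\star\epsilon)\big(x,t-\Delta(x)\big)\,dx,\tag{2}$$

and similarly for layer $B$.

A grating $e^{\mathrm i(\omega t-q\cdot x)}$ in layer $A$ drifts in the direction of $q$ when $\omega>0$. It evokes the response $E(\omega)^2D^{AB}(q,\omega)\,u_w(q,\omega)\,e^{\mathrm i\omega t}$, where

$$u_w(q,\omega)=\int W(x)\,e^{-\mathrm iq\cdot x-\mathrm i\omega\Delta(x)}\,dx.\tag{3}$$

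Here $E$ is the Fourier transform of the PSP, which never vanishes. The factor $D^{AB}$ is the analogue of Eq. (3) for the first stage, and its value at $q=0$ is the low-pass filter of Davey et al. (2018).

Both $u_w$ and $D^{AB}$ are real-analytic. We use repeatedly the fact that a real-analytic function that vanishes on a set of positive measure vanishes identically. In particular, $D^{AB}$ is non-zero almost everywhere. It is also even in $q$, so it cancels from the *direction index*

$$\mathrm{DI}(q,\omega)=\frac{|u_w(q,\omega)|^2-|u_w(-q,\omega)|^2}{|u_w(q,\omega)|^2+|u_w(-q,\omega)|^2}.\tag{4}$$

The numerator either vanishes identically or is non-zero for almost every grating. We call the cell *direction blind* in the first case and *direction selective* in the second. If $\Delta$ is replaced by a constant, $|u_w|$ is the modulus of the Fourier transform of a real function, and every cell is direction blind.

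### 2.3 Learning equation

The learning equation with delay (Davey et al., 2018) is

$$\dot w(x)=\eta\Big(k_1+k_2\bar w+\int Q(x,y)W(y)\,dy\Big),\qquad w_{\min}\le w\le w_{\max},\tag{5}$$

where $w_{\max}-w_{\min}=1$ and

$$Q(x,y)=e^{-a|x-y|^2}\kappa\big(\tau_r[\Delta(x)-\Delta(y)]\big),\qquad \kappa(t)=\frac{\tau_\epsilon e^{-|t|/\tau_\epsilon}-\tau_De^{-|t|/\tau_D}}{\tau_\epsilon-\tau_D}.\tag{6}$$

Here $a=(\sigma^{BC})^2/[2(\sigma^{AB})^2]$, and $\tau_D>0$ is the effective delay constant of the first stage. A limit is understood if $\tau_D=\tau_\epsilon$. We have absorbed a constant into $\eta$, $k_1$ and $k_2$ so that $\kappa(0)=1$. Davey et al. obtain Eq. (6) by approximation, and we adopt it as the definition of the rule.

As in Linsker's network, Eq. (5) is gradient ascent within the bounds. Its objective is

$$U(w)=k_1\bar w+\tfrac12k_2\bar w^2+\tfrac12\mathcal Q(w),\qquad \mathcal Q(w)=\iint Q(x,y)W(x)W(y)\,dx\,dy.\tag{7}$$

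A field is *optimal* if it is a global maximiser of $U$ within the bounds. Optimal fields exist, because the admissible set is weakly compact in $L^2(\rho)$ and $Q$ is a Hilbert–Schmidt kernel there.

We need two properties of $\kappa$. First, its Fourier transform is a product of two Lorentzians. Hence $\mathcal Q(w)$ is the integral of $|u_w|^2$ against a positive density, and $\mathcal Q(w)>0$ for $w\neq0$.

Second, $\kappa(t)$ is the probability that a sum of independent exponential variables with means $\tau_\epsilon$ and $\tau_D$ exceeds $|t|$. Thus $e^{-|t|/\tau_\epsilon}\le\kappa(t)\le1$. Let $\mathcal Q_0$ be $\mathcal Q$ with $\kappa$ replaced by 1. Since $|\Delta(x)-\Delta(y)|\le|(x+y)\cdot(x-y)|/(2\ell)$, a Gaussian integration in $x+y$ and $x-y$ gives

$$|\mathcal Q(w)-\mathcal Q_0(w)|\le\frac{\gamma\,\|w\|_\infty^2}{(1+2a)^{3/2}},\qquad \gamma=\frac{\tau_r^2}{2\tau_l\tau_\epsilon}.\tag{8}$$

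## 3 Results

We first show that response amplitudes determine the weights, and deduce which cells are direction selective. We next examine the direction and strength of the preference. Finally, we apply the classification to the optimal receptive fields.

### 3.1 Recovering the weights from response amplitudes

We call $w$ *piecewise smooth* if it is $C^1$, with bounded gradient, outside a closed set $\Gamma$ that is a finite union of $C^1$ curves with $\int_\Gamma\rho\,ds<\infty$.

**Theorem 1.** *Let $w_1$ and $w_2$ be receptive fields, and assume one of the following.*

*(a) The delay is given by Eq. (1).*

*(b) The delay $\Delta$ is any smooth function whose Hessian is bounded and everywhere positive definite, and both fields are piecewise smooth.*

*If $|u_{w_1}|=|u_{w_2}|$ on a set of gratings $(q,\omega)$ of positive measure, then $w_2=w_1$ or $w_2=-w_1$.*

The two cases are proved in Appendices A and B. In both, the response at high frequency comes from the single point at which the grating and the spikes keep pace with one another. This shows that $|w_1|=|w_2|$. For weights saturated at $\pm\frac12$ that says nothing, and the difficulty is to recover the pattern of signs.

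In case (a), the relation $\Delta^2=\ell^2+|x|^2$ shows that the response satisfies the Klein–Gordon equation

$$\partial_\omega^2u_w-\nabla_q^2u_w+\ell^2u_w=0,\tag{9}$$

with temporal frequency in the role of time. For two solutions of equal modulus, a suitably weighted distribution of their phase difference turns out not to depend on $\omega$. At high frequency the phase difference is $0$ or $\pi$, since the weights are real. Conservation carries this information back to static gratings.

Theorem 1 also applies to spontaneous activity. Suppose that layer $A$ is white noise of known intensity, and that all layer $C$ cells have the same field $w$ about their own positions. Their covariance, as a function of separation and lag, then has a Fourier transform proportional to $|E|^4|D^{AB}|^2|u_w|^2$. Given the other network parameters, this covariance determines $w$ up to sign. With homogeneous delay it cannot even distinguish $w(x)$ from $w(-x)$.

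### 3.2 Direction selectivity with propagation delay

**Theorem 2.** *With the delay in Eq. (1), a cell is direction blind if and only if its receptive field is even or odd. The same holds for piecewise smooth fields with any even delay that satisfies the conditions of Theorem 1(b).*

*Proof.* Let $\check w(x)=w(-x)$. Since $\rho$ and $\Delta$ are even, $u_{\check w}(q,\omega)=u_w(-q,\omega)$. The cell is therefore direction blind exactly when $|u_{\check w}|=|u_w|$. By Theorem 1, this is equivalent to $\check w=\pm w$. ∎

There is no threshold: the conclusion holds for every finite, positive ratio of inter-laminar to radial delay. From here on we use the delay in Eq. (1).

### 3.3 Direction and strength of the preference

The net preference of the second stage is measured by the first moment of its response power. At every temporal frequency,

$$\lim_{s\downarrow0}\frac1{4\pi^2}\int q\,|u_w(q,\omega)|^2e^{-s|q|^2}dq=-\omega\int W(x)^2\frac{x}{\Delta(x)}\,dx.\tag{10}$$

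To see this, put $G_s(z)=(4\pi s)^{-1}e^{-|z|^2/4s}$ and integrate over $q$. The expression under the limit becomes

$$-\iint W(x)W(x-z)\,\frac{z}{2s}\,G_s(z)\,\sin\big(\omega[\Delta(x)-\Delta(x-z)]\big)\,dz\,dx.$$

The sine equals $\omega\,z\cdot\nabla\Delta(x)+O(|z|^2)$, uniformly in $x$. Eq. (10) follows from $\int zz^{\mathsf T}G_s\,dz=2sI$ and the continuity of translation in $L^2$. Thus each synapse, whatever its sign, favours motion from its own position towards the cell.

An example indicates the strength of the effect. Take the slightly displaced edge $w=\frac12\operatorname{sign}(x_1+c)$ and the grating $q=(c\alpha,0)$. As $c\downarrow0$,

$$u_w=\frac{2c}{\pi}\,(M_0-\mathrm i\alpha M_2)+o(c),\qquad M_j=\int_0^\infty r^je^{-r^2-\mathrm i\omega\sqrt{\ell^2+r^2}}\,dr.$$

Now let $\ell\to\infty$ with $\beta=\omega/(2\ell)>0$ fixed. Then $M_2/M_0\to1/[2(1+\mathrm i\beta)]$, and the limiting index satisfies

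$$\max_\alpha|\mathrm{DI}|=\frac{\beta}{\sqrt{1+\beta^2}}.\tag{11}$$

In the same limit, the low-pass gain $|\int\rho\,e^{-\mathrm i\omega\Delta}dx|$ tends to $1/\sqrt{1+\beta^2}$. The squares of the gain and the peak index therefore sum to one. The peak index does not vanish with the displacement $c$, although the responses that attain it are of order $c$.

### 3.4 Learning of direction selectivity

#### 3.4.1 Symmetry of optimal receptive fields

**Theorem 3.** *For any parameters in Eq. (5), each optimal receptive field satisfies exactly one of the following.*

1. *It is circularly symmetric.*
2. *It equals $\frac12\operatorname{sign}(p\cdot x)$ for some $p\ne0$. This requires $w_{\min}=-w_{\max}$ and $k_1=0$.*
3. *It is direction selective.*

*Proof.* An optimal $w$ takes only the values $w_{\min}$ and $w_{\max}$. Otherwise there is a non-zero $\xi$ with $\bar\xi=0$ such that $w\pm\xi$ are both admissible. Then $U(w+\xi)+U(w-\xi)=2U(w)+\mathcal Q(\xi)>2U(w)$, a contradiction.

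We next use two-point symmetrisation (Baernstein and Taylor, 1976). For a unit vector $e$, let $x^e=x-2(x\cdot e)e$, $P=\{x\cdot e>0\}$ and $\delta(x)=w(x)-w(x^e)$. Let $w_s$ be the average of $w(x)$ and $w(x^e)$. Then

$$\mathcal Q(w)=\mathcal Q(w_s)+\frac12\iint_{P\times P}\big[Q(x,y)-Q(x,y^e)\big]\,\delta(x)\delta(y)\rho(x)\rho(y)\,dx\,dy.$$

The bracket is positive, because $\Delta(y^e)=\Delta(y)$ and $|x-y^e|>|x-y|$. Exchanging $w(x)$ and $w(x^e)$ at the points of $P$ where $\delta<0$ preserves $w_s$, $\bar w$ and the bounds. It strictly increases $U$ unless $\delta$ has a single sign on $P$, so an optimal field must have this property.

Put $p=\int xW\,dx$. The sign of $\delta$ on $P$ is that of $p\cdot e=\int_P(x\cdot e)\,\delta\rho\,dx$. If $p=0$, then $\delta=0$ for every $e$, and $w$ is circularly symmetric. This covers every even $w$.

Suppose that $p\neq0$ and $w$ is odd. Then $w$ takes both limiting values, so these are $\pm\frac12$. By the sign rule, $w(x)\ge w(y)$ for almost all pairs with $|x|=|y|$ and $p\cdot x>p\cdot y$. For almost every $x$ with $p\cdot x>0$, we can apply this to both $y$ and $-y$ for some $y$ with $|p\cdot y|<p\cdot x$. This gives $w(x)\ge|w(y)|=\frac12$, so $w=\frac12\operatorname{sign}(p\cdot x)$.

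The right-hand side of Eq. (5) is continuous in $x$. By optimality it is non-negative on one side of the edge and non-positive on the other, so it vanishes on the edge. By symmetry it equals $\eta k_1$ there, and hence $k_1=0$.

Every other optimal field is neither even nor odd, and Theorem 2 completes the proof. ∎

The sign rule also gives the preferred direction. Since $w^2=(w_{\max}+w_{\min})w-w_{\max}w_{\min}$, the right-hand side of Eq. (10) equals $-\omega(w_{\max}+w_{\min})\int w\rho^2x/\Delta\,dx$. The component of this last integral along any $e$ has the sign of $p\cdot e$, so the integral is a positive multiple of $p$. When $w_{\max}>|w_{\min}|$, the net preference in case 3 is therefore for motion from the more excitatory side to the other, at every temporal frequency.

#### 3.4.2 Parameters for which every optimum is direction selective

**Theorem 4.** *Every optimal receptive field is direction selective in each of the following cases.*

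*(a) The ratio $a>0$ is arbitrary and, for a constant $c_a>0$ depending only on $a$,*

$$\gamma\le c_a,\qquad |w_{\max}+w_{\min}|\le c_a,\qquad k_2\le-1/c_a,\qquad 0<|k_1/k_2|\le1/40.$$

*(b) $a=1$, the weight bounds are $\pm\frac12$, $\gamma\le1/40$, $k_2\le-3$ and $0<|k_1|\le1/50$.*

*Proof.* Case 2 of Theorem 3 is excluded because $k_1\neq0$. Case 1 is excluded in Appendix C. ∎

The conditions on $a$ and $\gamma$ in (b) are met by values that appear in the figures of Davey et al. (2018): $(\sigma^{BC})^2=2(\sigma^{AB})^2$, $\tau_l=500\,\mu$s, $\tau_r\le500\,\mu$s and $\tau_\epsilon=10$ ms.

The admissible fields that are even or odd form a weakly compact set. Under the conditions of Theorem 4, the maximum of $U$ over this set is therefore strictly below the global maximum. Since learning never decreases $U$, a cell that once exceeds this lower value remains direction selective.

## 4 Discussion

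Davey et al. (2018) emphasised what propagation delay removes from a signal. The same delay also labels each synapse by its distance from the cell. In the continuum network, this labelling makes the weights recoverable, up to sign, from response amplitudes, and it turns every departure from even or odd symmetry into a preferred direction. For piecewise smooth weights, Theorem 1(b) shows that the effect rests on the convexity of the delay profile and does not need exactly straight axons.

In the parameter ranges of Theorem 4, the Hebbian objective supplies the asymmetry. Its covariance term rules out an even optimum, and a non-zero $k_1$ rules out an odd one. No lagged population, moving training stimulus or temporally asymmetric learning window is involved.

The results have three limitations. First, the continuum limit matters. A cell whose synapses all lie on one circle about its axis has homogeneous delay, and is direction blind whatever its weights. Second, we have not shown that learning from random initial weights reaches a global optimum, or the level of $U$ described after Theorem 4. Third, selectivity can be weak, and Theorem 1 gives no bound on the sensitivity of the recovered weights to noise. For $\tau_r=250\,\mu$s and $\tau_l=500\,\mu$s, a 50 Hz grating has $\beta\approx0.02$. Eq. (11) therefore suggests a substantial effect only for slow axons or wide arbors.

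## Appendix

### A Proof of Theorem 1 for the straight-axon delay

Write $u_j=u_{w_j}$ and $W_j=w_j\rho$. By analyticity, $|u_1|=|u_2|$ everywhere. If $W_1=0$ then $W_2=0$, so we assume that $W_1\ne0$.

#### A.1 High-frequency limit

This step is a standard stationary phase argument. For $F\in L^1\cap L^2$, let $u[F]$ denote Eq. (3) with $F$ in place of $W$. Let $g>0$ be the Hessian determinant of $\Delta$, and define

$$\phi_x(y)=\Delta(y)-\Delta(x)-\nabla\Delta(x)\cdot(y-x),\qquad T_\omega F(x)=\frac{\mathrm i\omega\sqrt{g(x)}}{2\pi}\int F(y)\,e^{-\mathrm i\omega\phi_x(y)}dy.\tag{12}$$

For real $\omega$, $T_\omega F(x)$ equals $(2\pi)^{-1}\omega\sqrt{g(x)}\,u[F](-\omega\nabla\Delta(x),\omega)$ times a factor of modulus one that does not depend on $F$.

For $\omega>0$, the map $x\mapsto-\omega\nabla\Delta(x)$ is a diffeomorphism onto the disc $|q|<\omega$, with Jacobian $\omega^2g$. By Plancherel's theorem,

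$$\|T_\omega F\|_2^2=\|F\|_2^2-\frac1{4\pi^2}\int_{|q|\ge\omega}|u[F]|^2dq.\tag{13}$$

The phase $\phi_x$ has a single critical point, a non-degenerate minimum at $y=x$. For smooth, compactly supported $F$, the stationary phase formula (Hörmander, 1990, Theorem 7.7.5) gives $T_\omega F(x)\to F(x)$ at every $x$. As $\|T_\omega F\|_2\le\|F\|_2$, the convergence also holds in $L^2$. By density and Eq. (13), every $F$ satisfies

$$T_\omega F\to F\ \text{ in }L^2,\qquad \int_{|q|\ge\omega}|u[F]|^2dq\to0\qquad(\omega\to\infty).\tag{14}$$

Since $|T_\omega W_1|=|T_\omega W_2|$, it follows that $|W_1|=|W_2|$ almost everywhere.

#### A.2 A conservation law for the phase difference

We separate amplitude and phase in the manner of Madelung (1927). Where $R=|u_1|=|u_2|$ is positive, write locally $u_j=Re^{\mathrm iS_j}$. The difference $\theta=S_2-S_1$ is defined modulo $2\pi$. Define the vector field $J=(J_0,\mathbf J)$ on $(\omega,q)$-space by

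$$J_0=-\sum_j\operatorname{Im}(\overline{u_j}\,\partial_\omega u_j)=-R^2\partial_\omega(S_1+S_2),\qquad \mathbf J=\sum_j\operatorname{Im}(\overline{u_j}\,\nabla_qu_j)=R^2\nabla_q(S_1+S_2).$$

Multiply Eq. (9) by $\overline{u_j}$. The imaginary parts give $\partial_\omega J_0+\nabla_q\cdot\mathbf J=0$. The real parts give

$$(\partial_\omega S_j)^2-|\nabla_qS_j|^2=\ell^2+\frac{\partial_\omega^2R-\nabla_q^2R}{R}.$$

The right-hand side does not depend on $j$, so subtraction yields $J_0\,\partial_\omega\theta+\mathbf J\cdot\nabla_q\theta=0$. Hence $(\cos\theta)^{2n}J$ is divergence-free on $\{R>0\}$ for each integer $n\geq1$.

We claim that

$$C_n(\omega)=\frac1{4\pi^2}\int_{\{q\,:\,R>0\}}(\cos\theta)^{2n}J_0\,dq$$

is constant. Fix a slab $0\le\omega\le\Omega$. Let $\chi$ be smooth, equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. By the Riemann–Lebesgue lemma, $R\to0$ as $|q|\to\infty$, uniformly in the slab. The field $\chi(R/\varepsilon)(\cos\theta)^{2n}J$ is therefore smooth and has bounded support in the slab.

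Put $M=|\nabla_{\omega,q}u_1|+|\nabla_{\omega,q}u_2|$. Then $|J|\le RM$ and $|\nabla_{\omega,q}R|\le M$. The divergence of the cut-off field is thus bounded in modulus by

$$2\|\chi'\|_\infty M^2\,\mathbf 1_{\{\varepsilon\le R\le2\varepsilon\}}.$$

By Plancherel's theorem, $M^2$ is integrable over the slab and $RM$ is integrable over each face. The divergence theorem, followed by dominated convergence as $\varepsilon\to0$, gives $C_n(\Omega)=C_n(0)$.

#### A.3 Conclusion

Since $\partial_\omega u_j=-\mathrm i\,u[\Delta W_j]$, where $\Delta W_j$ is a product, we have $J_0=\sum_j\operatorname{Re}(\overline{u_j}\,u[\Delta W_j])$. Substituting $q=-\omega\nabla\Delta(x)$ and using Eq. (14) for the region $|q|\ge\omega$ gives

$$C_n(\omega)=\int\Big(\operatorname{Re}\frac{T_\omega W_2}{T_\omega W_1}\Big)^{2n}\sum_j\operatorname{Re}\big(\overline{T_\omega W_j}\;T_\omega(\Delta W_j)\big)\,dx+o(1).$$

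The integrand is taken to be zero where $T_\omega W_1=0$.

The sum converges in $L^1$ to $2\Delta W_1^2$. The first factor lies in $[0,1]$. Along a subsequence, it converges almost everywhere on $\{W_1\neq0\}$ to $(W_2/W_1)^{2n}$. This limit equals 1, because the weights are real and have equal modulus. Hence

$$C_n(0)=2\int\Delta(x)W_1(x)^2\,dx>0\qquad\text{for every }n.$$

If $|\cos\theta(q,0)|<1$ almost everywhere, dominated convergence would give $C_n(0)\to0$. So, for one choice of sign, $u_2(q,0)=\pm u_1(q,0)$ on a set of positive measure, and therefore for all $q$. These functions are the Fourier transforms of $W_2$ and $\pm W_1$, so $w_2=\pm w_1$. ∎

### B Proof of Theorem 1 for a general convex delay

Eq. (9) is no longer available. We use instead the reflection argument of one-dimensional phase retrieval (Akutowicz, 1956), along lines through the origin of $(q,\omega)$-space.

As before, $|u_1|=|u_2|$ everywhere, and we may assume that $W_1\ne0$. Let $\Gamma$ contain the exceptional curves of both fields, and define $T_\omega$ by Eq. (12). Since $0\le\phi_x(y)\le C|y-x|^2$, each function $\omega\mapsto T_\omega W_j(x)$ is holomorphic on a neighbourhood of the half-plane $\operatorname{Im}\omega\le0$.

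We first show that, for almost every $x$,

$$T_\omega W_j(x)\to W_j(x)\qquad\text{as }|\omega|\to\infty\text{ with }\operatorname{Im}\omega\le0.\tag{15}$$

Fix $x\notin\Gamma$, write $y=x+re$ with $|e|=1$, and put $b=r/\partial_r\phi_x$. The assumptions on the Hessian give $|b|+|\partial_rb|\le C_x(1+r)$. As $r\to0$, $b$ tends to $1/(e^{\mathsf T}He)$, where $H$ is the Hessian at $x$. The integral of this limit over the unit circle is $2\pi/\sqrt{g(x)}$. Integration by parts in $r$ therefore gives

$$T_\omega W_j(x)=W_j(x)+\frac{\sqrt{g(x)}}{2\pi}\int e^{-\mathrm i\omega\phi_x}\,d\nu,$$

where $\nu=r^{-1}\partial_r(bW_j)$ on $\mathbb R^2\setminus\{x\}$, in the sense of distributions. This finite measure is the sum of an integrable density on the plane and an integrable density on $\Gamma$, which comes from the jumps.

The image of the first part under $\phi_x$ is absolutely continuous, since $\nabla\phi_x\ne0$ away from $x$. Along a unit-speed curve $y(s)$ in $\Gamma$, the derivative of $\phi_x$ is $[\nabla\Delta(y(s))-\nabla\Delta(x)]\cdot y'(s)$. For fixed $s$ this vanishes only when $\nabla\Delta(x)$ lies on a given line, which happens on a null set of $x$. By Fubini's theorem, for almost every $x$ it is non-zero for almost every $s$. The image of the second part is then absolutely continuous too. The remainder thus has the form $\int_0^\infty e^{-\mathrm i\omega t}f(t)\,dt$ with $f\in L^1$, and the Riemann–Lebesgue lemma gives Eq. (15).

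It follows that $|W_1|=|W_2|$ almost everywhere. By continuity off $\Gamma$, and after changing the sign of $w_2$ if necessary, there is an open disc on which $W_1=W_2\neq0$. For a point $x$ of this disc that satisfies Eq. (15), put

$$\Theta(\omega)=T_\omega W_2(x)\,/\,T_\omega W_1(x).$$

This function is meromorphic near the closed lower half-plane, has modulus one on the real axis, and tends to 1 at infinity. The reflection $\Theta(\bar\omega)=1/\overline{\Theta(\omega)}$ extends it meromorphically to the whole plane, still with limit 1. It is therefore holomorphic at infinity.

However, $W_2-W_1$ vanishes on the disc, and $\phi_x\ge c>0$ outside it. Hence $\Theta(-\mathrm it)-1=O(te^{-ct})$ as $t\to\infty$. Every Taylor coefficient of $\Theta-1$ at infinity must vanish, so $\Theta\equiv1$.

Thus $u_1=u_2$ at $(-\omega\nabla\Delta(x),\omega)$ for all real $\omega$ and almost every $x$ in the disc. These points form a set of positive measure, so $u_1\equiv u_2$ and $w_1=w_2$. ∎

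### C Exclusion of circularly symmetric optima

#### C.1 Homogeneous delay and fixed mean weight

**Lemma.** *Let $a>0$ and $|m|\le1/40$. No circularly symmetric field maximises $\mathcal Q_0$ subject to $|w|\le\frac12$ and $\bar w=m$.*

We test the field by translating its boundaries, a device also used for Gaussian noise stability (Heilman, 2021).

*Proof.* Suppose that $w$ is such a maximiser, and put

$$h(x)=\int e^{-a|x-y|^2}W(y)\,dy=2e^{-a|x|^2}\int_0^\infty I_0(2a|x|r)\,e^{-(1+a)r^2}w(r)\,r\,dr,\tag{16}$$

where $I_n$ is the modified Bessel function. As a function of radius, $h$ is entire, has order at most two, and tends to zero along the real axis. It is not identically zero, since $\mathcal Q_0(w)>0$, so it is not constant.

By first-order optimality, $w$ maximises $\int hw'\rho$ over admissible $w'$. Hence $w=\frac12\operatorname{sign}(h-\lambda)$ for some $\lambda$. Replacing $(w,m)$ by $(-w,-m)$ if necessary, we take $\lambda\ge0$.

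Let $r_j>0$ be the radii at which $w$ jumps, and $\varepsilon_j=\pm1$ the jumps in the outward direction. By Jensen's formula their number grows at most polynomially with radius, so the sums below converge absolutely. Define

$$K_{ij}=2r_je^{-r_j^2}e^{-a(r_i^2+r_j^2)}I_1(2ar_ir_j)>0.$$

Take a finite set $\mathcal I$ of jumps of equal sign. Move each of these circles to the curve $r_i(\varphi)$ defined by $e^{-r_i(\varphi)^2}=e^{-r_i^2}(1-2tr_i\cos\varphi)$. This preserves $\bar w$, and $r_i(\varphi)=r_i+t\cos\varphi+O(t^2)$. If $\xi$ is the change in $w$, the change in $\mathcal Q_0$ is $\mathcal Q_0(\xi)-2\int|h-\lambda||\xi|\rho$. Expanding to order $t^2$, optimality requires

$$\sum_{i\in\mathcal I}r_ie^{-r_i^2}\Big(\sum_{j\in\mathcal I}K_{ij}-|h'(r_i)|\Big)\le0.\tag{17}$$

By taking limits, this also holds for infinite $\mathcal I$.

The kernel $L(x,y)=e^{-a|x-y|^2}\rho(y)$ satisfies $-\nabla_yL=(1+1/a)\nabla_xL+2xL$. Multiplying by $w(y)$ and integrating by parts gives

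$$\sum_j\varepsilon_jK_{ij}=(1+1/a)\,h'(r_i)+2r_i\lambda.\tag{18}$$

Let $\mathcal I$ be the set of all upward jumps. At these $h'\ge0$, so Eq. (18) shows that the positive number $\sum_{j\in\mathcal I}K_{ij}$ is at least $(1+1/a)|h'(r_i)|$. This contradicts Eq. (17) unless $\mathcal I$ is empty.

Hence $w$ has a single, downward jump, at a radius $r_1$ with $e^{-r_1^2}=\frac12-m\ge0.475>e^{-3/4}$. In particular, $r_1^2<3/4$. Eqs. (16) and (18), with $\lambda=h(r_1)$, now give

$$K_{11}-|h'(r_1)|=-\frac{h'(r_1)}a-2r_1h(r_1)=2e^{-ar_1^2}\Big(\int_{r_1}^\infty f\,dr-\int_0^{r_1}f\,dr\Big),$$

where $f(r)=r^2e^{-(1+a)r^2}I_1(2ar_1r)$. The function $f$ is a positive multiple of $r^{3/2}e^{-r^2}e^{-a(r-r_1)^2}\psi(2ar_1r)$, where

$$\psi(z)=\sqrt z\,e^{-z}I_1(z)=\frac1\pi\int_0^{2z}e^{-y}\sqrt{y\,(2-y/z)}\,dy$$

is increasing. For $0<t<r_1$, therefore,

$$\frac{f(r_1+t)}{f(r_1-t)}\ge\Big(\frac{r_1+t}{r_1-t}\Big)^{3/2}e^{-4r_1t}\ge e^{(3/r_1-4r_1)t}>1.$$

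Thus $K_{11}>|h'(r_1)|$, which again contradicts Eq. (17). ∎

#### C.2 The parameters of Theorem 4(a)

Suppose that no $c_a$ excludes circular symmetry. Then there are circularly symmetric optimal fields $w_n$, for parameters with $\gamma\to0$, $k_2\to-\infty$ and $b_n=(w_{\max}+w_{\min})/2\to0$. Passing to a subsequence, $m_n=-k_1/k_2\to m$ with $|m|\le1/40$, and $w_n$ converges weakly to a circularly symmetric $w$ with $|w|\le\frac12$.

Let $w'$ be any field with $|w'|\le\frac12$ and mean $m$. Put $t_n=3(|m_n-m|+|b_n|)$. For large $n$, the field $w_n'=m_n+(1-t_n)(w'-m)$ is admissible and has mean $m_n$. Completing the square in Eq. (7), optimality gives

$$\mathcal Q(w_n)-|k_2|(\bar w_n-m_n)^2\ge\mathcal Q(w_n').$$

The values of $\mathcal Q$ are bounded, so $\bar w=m$. Eq. (8) and weak continuity then give $\mathcal Q_0(w)\ge\mathcal Q_0(w')$. This contradicts the Lemma. ∎

#### C.3 The parameters of Theorem 4(b)

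Write $w=\xi/2$ and $m=\bar\xi$, so that $|\xi|\le1$ and $8U=4k_1m+k_2m^2+\mathcal Q(\xi)$. By Eq. (8), $|\mathcal Q(\xi)-\mathcal Q_0(\xi)|<0.0049$.

The Gaussian measure $e^{-|x-y|^2}\rho(x)\rho(y)\,dx\,dy$ has mass $\frac13$, and after normalisation it gives $x_1$ and $y_1$ correlation $\frac12$. For the edge $\xi=\operatorname{sign}x_1$, therefore, $\mathcal Q_0(\xi)=\frac13\cdot\frac2\pi\arcsin\frac12=\frac19$. Hence this edge has $8U>0.1062$.

Now let $\xi$ be a function of $s=|x|^2$. Write $\langle\cdot\rangle$ for the average against $e^{-s}ds$, and put $\pi_n(s)=e^{-s}s^n/n!$, so that $\langle\pi_n\rangle=2^{-n-1}$. Expanding $I_0$ in Eq. (16) gives

$$\mathcal Q_0(\xi)=\sum_{n\ge0}\langle\xi\pi_n\rangle^2=\frac{m^2}3+2m\Big\langle\xi\,\big(\tfrac12e^{-s/2}-\tfrac13\big)\Big\rangle+\sum_{n\ge0}d_n^2,\qquad d_n=\big\langle\xi\,(\pi_n-2^{-n-1})\big\rangle.$$

The average in the middle term has modulus at most $\langle|\frac12e^{-s/2}-\frac13|\rangle=\frac8{81}$. Also $|d_0|\le\langle|e^{-s}-\frac12|\rangle=\frac14$.

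For $n\ge1$, the Cauchy–Schwarz inequality bounds $d_n^2$ by the variance of $\pi_n$. We have $\sum_{n\geq0}\langle\pi_n^2\rangle=\sum_{n\geq0}\binom{2n}{n}3^{-2n-1}=1/\sqrt5$, and $\pi_0$ has variance $\frac1{12}$. Hence

$$\sum_{n\ge0}d_n^2\le\frac1{16}+\frac1{\sqrt5}-\frac13-\frac1{12}<0.0931.$$

Maximising over $m$,

$$8U<0.0931+0.0049+\frac{(2|k_1|+8/81)^2}{|k_2|-1/3}<0.1053.$$

Every circularly symmetric field thus has a lower objective than the edge, and none is optimal. ∎
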